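# Lower Bounds on Membership Queries for Learning Regular Languages over Large Ordered Alphabets from Shortest Counterexamples

Claude

*Autonomous unpublished manuscript*

***Abstract*—The algorithm of Chubachi et al. learns a DFA with $n$ states and $k$ transition boundaries over $[1,\sigma]$, spending about $k\log\sigma$ membership queries on binary searches for the boundaries. We show that an efficient learner cannot shift this work to equivalence queries. For every $\epsilon>0$ there is $c>0$ such that, for large $n$ and $\sigma>k\ge n$, a learner whose total number of queries and hypothesis sizes are at most $2^{n^c}$ needs $(1-\epsilon)k\log(\sigma/k)$ membership queries. This holds even if the learner is randomized, its hypotheses are nondeterministic automata, and every counterexample is a shortest one. A restriction on the hypotheses is necessary: given shortest counterexamples and hypotheses with $2^{O(n\log n\log(n+k))}$ states, polynomially many equivalence queries suffice without any membership query.**

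## 1. Introduction

In Angluin's model of a *minimally adequate teacher (MAT)* [1], a learner identifies a regular language by asking two kinds of questions. A *membership query (MQ)* asks for the label of a string. An *equivalence query (EQ)* submits an automaton, and the teacher either approves it or returns a string on which it errs. The classical algorithms [1], [2] examine every symbol at every state, which is too costly when symbols are numerical values such as time delays.

Over the alphabet $[1,\sigma]$, a deterministic finite automaton (DFA) can be described by edges labeled with intervals. If it has $n$ states and its transitions change at $k$ places, called boundaries, then it has $K=n+k$ edges. Mens and Maler [3] learn such automata with $K$ EQs and $O(Kn)$ MQs, provided that each counterexample is lexicographically least among the shortest ones. Chubachi, Diptarama, Yoshinaka and Shinohara [4] remove this assumption by locating each boundary with a binary search. These searches cost up to $k\lceil\log\sigma\rceil$ MQs. They regard their additional MQs as a fair price for the weaker teacher, but give no lower bound.

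Known arguments do not show that this price must be paid in MQs. For languages of one-symbol strings, the usual halving adversary forces $\Omega(k\log(\sigma/k))$ queries of the two kinds together (cf. [5], [6]). Those languages, however, are learnable in polynomial time from EQs alone [7], because counterexamples can drive the binary search. Angluin [8] proved that DFAs are not polynomially learnable from EQs alone, and Balcázar et al. [9] and Kruger et al. [10] gave quantitative lower bounds for learners with both kinds of queries. Their bounds depend on the numbers of states and transitions, and do not measure the cost of locating a boundary.

This paper shows that $(1-\epsilon)k\log(\sigma/k)$ MQs are necessary for large $n$ and $\sigma>k\ge n$, even when the learner may ask $2^{n^c}$ queries and submit nondeterministic automata with $2^{n^c}$ states. Here $c>0$ depends only on $\epsilon$. Our teacher always returns a shortest counterexample, so it differs from that of Mens and Maler only in how it breaks ties.

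The binary searches dominate the MQ bound of [4] when $k\ge n$ and $\log\sigma=\omega(n)$. Suppose also that $k$ and $\log\sigma$ are polynomial in $n$. Then our result makes that bound optimal among polynomial learners, including its leading constant. In this range we also determine, up to polylogarithmic factors in the exponent, how large hypotheses must be before polynomially many EQs with shortest counterexamples can replace the MQs. With $2^{c'n/\log^2n}$ states, for a small constant $c'$, one still needs $\Omega(k\log\sigma)$ MQs. With $2^{O(n\log^2n)}$ states one needs none.

Like Angluin's approximate fingerprints [8], our counterexamples rule out almost no candidate target. We obtain them from the gap between randomized and nondeterministic tests for equality [11]. The difficulty is that MQs leave a correlated set of candidates, while a short string examines each boundary only coarsely. The teacher must therefore rebuild its counterexamples at finer and finer scales, at almost no cost in information. For this we adapt the density-restoring partition of Göös, Pitassi and Watson [12], so that it halves intervals instead of fixing whole coordinates.

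## 2. Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$, and put $\Sigma=[1,\sigma]$. Logarithms have base 2.

### 2.1. Automata on an Integer Alphabet

**Definition 1** ([4])**.** In a DFA with transition function $\delta$, a symbol $a\ge2$ is a *boundary* of a state $q$ when $\delta(q,a-1)\ne\delta(q,a)$.

Let $\mathcal C(n,k,\sigma)$ be the class of languages accepted by DFAs over $\Sigma$ with at most $n$ states and at most $k$ boundaries, counted over all states. Minimization increases neither number. We write $K=n+k$. Two inequivalent DFAs with at most $n$ states each disagree on some string of length at most $2n$ [13].

### 2.2. MAT Learning from Shortest Counterexamples

Our teachers answer each incorrect EQ with a counterexample of minimum length. The choice among such counterexamples may depend on the target and the earlier queries. Hypotheses may be nondeterministic finite automata (NFAs).

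**Definition 2.** An *$(M,T,H)$-learner* for a class is a possibly randomized algorithm that asks at most $T$ queries, of which at most $M$ are MQs, and submits only NFAs with at most $H$ states. For every target in the class and every teacher as above, it must obtain the answer *yes* to an EQ with probability at least $1/2$.

The learner knows the class, and neither its computation time nor the number of edges in its hypotheses is restricted. We let it halt when it is about to exceed a limit, so the limits hold for every sequence of answers.

The algorithm of [4] submits at most $K$ DFAs, each with at most $n$ states. Shortest counterexamples to them have length at most $2n$, so the count in [4, Section 3.3] bounds its MQs by
$$k\log\sigma+O(Kn).\tag{1}$$

## 3. The Cost of Locating Boundaries

Fix $T,H\ge2$ and $\gamma\le1/8$ such that $1/\gamma$ is a power of two. Put
$$D=\frac2\gamma,\qquad \eta=\frac1{10\cdot2^DT^2},\qquad r=\lceil3\log(1/\eta)\rceil,\qquad R=\frac{2r}\gamma .$$
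Positive integers $h,J,t,b$ will be chosen later, subject to $J\ge2h/\gamma$ and $t2^b<\sigma$.

### 3.1. Targets with Hidden Boundaries

For $v\in[1,t]$, the $v$-th *slot* is $S_v=[2+(v-1)2^b,\,1+v2^b]$. A *key* $\theta$ has one coordinate $\theta_{i,j,v}\in S_v$ for each $i\in[1,R]$, $j\in[1,J]$ and $v\in[1,t]$. The set $\Theta$ of keys satisfies $\log|\Theta|=RJtb$. A key defines the *tables*
$$\chi_{i,j}(a)=|\{\,v\mid\theta_{i,j,v}\le a\,\}|\bmod2\qquad(a\in\Sigma).$$
Each table changes its value exactly $t$ times, and $\chi_{i,j}(1)=0$.

All strings of the target $L_\theta$ have the same length $m$. A string of that length is divided into $R$ *blocks* of equal length, and it belongs to $L_\theta$ if every block *passes*. Whether block $i$ passes depends on its contents and on $\chi_{i,1},\dots,\chi_{i,J}$. Section 3.3 gives two rules for this.

**Definition 3.** A *segment* is an interval obtained from a slot by taking a half zero or more times. A *box* is a subset of $\Theta$ given by one segment for each coordinate. A box $B$ is *large* if $|B|\ge|\Theta|^\gamma$. A table is *open* in $B$ if one of its coordinates has a segment with at least two elements.

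For each open table, fix such a coordinate, and call the last element of the lower half of its segment the *pivot* of the table. For keys in $B$, the value of the table at its pivot is $0$ when that coordinate lies in one half of the segment, and $1$ when it lies in the other.

**Example 1.** For $t=2$ and $b=3$, the slots are $[2,9]$ and $[10,17]$. If a table has segments $[5,5]$ and $[14,17]$, its pivot is $15$. Its value there is $0$ if the second coordinate is in $[14,15]$, and $1$ if it is in $[16,17]$.

**Lemma 1.** In a large box, at least $r$ blocks have at least $h$ open tables each.

*Proof.* Each coordinate contributes at most $b$ to $\log|B|$. Hence at least $\gamma RJt$ segments have two or more elements, and at least $\gamma RJ$ tables are open. Blocks with fewer than $h$ open tables account for at most $Rh\le\gamma RJ/2$ of them. The rest occupy at least $\gamma R/2=r$ blocks. □

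**Definition 4.** For a box $B$ and a nonempty set $V\subseteq B$, let $\Phi(V,B)=|V|/|B|^\gamma$. The pair $(V,B)$ is *dense* if every box $B'\subseteq B$ satisfies
$$|V\cap B'|\le(|B'|/|B|)^\gamma\,|V|.$$

Density can be restored with only a constant loss in the following average.

**Lemma 2.** Every nonempty subset $V$ of a box $B$ has a partition into sets $V_1,V_2,\dots$, with boxes $B_i\subseteq B$, such that each $(V_i,B_i)$ is dense and
$$\sum_i\frac{|V_i|}{|V|}\,\Phi(V_i,B_i)^{-1/2}\le2\,\Phi(V,B)^{-1/2}.$$

*Proof.* Let $U_i=V-(V_1\cup\dots\cup V_{i-1})$ and $\lambda_i=|U_i|/|V|$. While $U_i$ is nonempty, choose a box $B_i\subseteq B$ maximizing $|U_i\cap B_i|/|B_i|^\gamma$, and put $V_i=U_i\cap B_i$. Comparing $B_i$ with its subboxes shows that $(V_i,B_i)$ is dense. Comparing it with $B$ gives $\Phi(V_i,B_i)\ge\lambda_i\Phi(V,B)$. The claim follows from
$$\sum_i(\lambda_i-\lambda_{i+1})\lambda_i^{-1/2}\le\int_0^1x^{-1/2}\,dx=2.\qquad\square$$

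### 3.2. The Teacher

The teacher takes its counterexamples from families of the following kind.

**Definition 5.** A *probe* for $V\subseteq\Theta$ consists of strings $f_{i,x}$ and $g_{i,x}$, for $i\in[1,r]$ and $x\in[0,H]$, with three properties.

1. For all $\mathbf x,\mathbf y\in[0,H]^r$, the string $w(\mathbf x,\mathbf y)=f_{1,x_1}g_{1,y_1}\cdots f_{r,x_r}g_{r,y_r}$ has length $m$.
2. Each $w(\mathbf x,\mathbf x)$ belongs to $L_\theta$ for all $\theta\in V$.
3. If $x_i\ne y_i$ for every $i$, then $w(\mathbf x,\mathbf y)\in L_\theta$ for at most $\eta|V|$ keys $\theta\in V$.

**Lemma 3.** Suppose that $V$ has a probe, and let $A$ be an NFA with at most $H$ states. Then some string of length at most $m$ is a shortest counterexample to $A$ for all but at most $\eta|V|$ keys in $V$.

*Proof.* If $A$ accepts a string shorter than $m$, a shortest such string works for every key. Otherwise every counterexample of length $m$ is a shortest one. If $A$ rejects some $w(\mathbf x,\mathbf x)$, that string works for every key in $V$. Assume therefore that $A$ accepts all these strings.

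We prove the following by induction on $i$. For any prescribed values $x_j=y_j$ with $j>i$, the automaton accepts some $w(\mathbf x,\mathbf y)$ in which $x_j\ne y_j$ for all $j\le i$.

The case $i=0$ is our assumption. For $i\ge1$, let $z$ be the suffix determined by the prescribed values. For each $x\in[0,H]$, the induction hypothesis gives an accepted string $u_xf_{i,x}g_{i,x}z$, where $u_x$ consists of $i-1$ pairs with unequal indices. Fix an accepting run on each of these $H+1$ strings. For some $x\ne y$, the state after $u_xf_{i,x}$ equals the state after $u_yf_{i,y}$. Joining the two runs shows that $A$ accepts $u_xf_{i,x}g_{i,y}z$.

For $i=r$ we obtain an accepted string to which property 3 applies. □

Fix one such string for each $A$ and $V$, and denote it by $w_{A,V}$.

**Lemma 4.** Suppose that $V$ has a probe whenever $(V,B)$ is dense and $B$ is large. Then every $(M,T,H)$-learner for a class containing all $L_\theta$ satisfies $M>(1-4\gamma)\log|\Theta|$.

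*Proof.* Suppose that $M\le(1-4\gamma)\log|\Theta|$. We may assume $M\le T$.

For each key $\theta$ we define an *ideal run*, divided into phases $0,1,\dots$. Each phase begins with a dense pair $(V,B)$ such that $\theta\in V$. The first pair is $(\Theta,\Theta)$, which is dense. A phase proceeds as follows.

- If $B$ is not large, the run is *abandoned*.
- Otherwise MQs are answered according to $L_\theta$. An EQ on $A$ is answered with $w_{A,V}$, whether or not this string is a shortest counterexample for $\theta$.
- The phase ends immediately after its $D$-th MQ. Let $V'$ be the set of keys in $V$ that agree with these $D$ answers. Apply a fixed partition from Lemma 2 to $(V',B)$. The part containing $\theta$, with its box, begins the next phase.

Fix the learner's random bits and choose $\theta$ uniformly. Within a phase, the answers to EQs depend only on the hypothesis and on $V$. By induction, the keys that reach a given phase are partitioned by their sets $V$, and keys in the same set have the same history. Given this history and the pair $(V,B)$, the key is thus uniform on $V$. Phase $i$ can be reached only if $i\le M/D$, so there are at most $T$ phases.

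We first bound the probability of an illegal answer. Given the start of a phase, its MQs have at most $2^D$ answer sequences, and each sequence involves at most $T$ hypotheses. By Lemma 3, some answer in the phase fails to be a shortest counterexample with probability at most $2^DT\eta=1/(10T)$. Over the whole run, this probability is at most $1/10$.

We next bound the probability of abandonment. Let $Y_i=\Phi(V,B)^{-1/2}$ for the pair that begins phase $i$, and let $Y_i=0$ if the phase is not reached. A phase has at most $2^D$ possible sets $V'$, and they are disjoint. Lemma 2 and the Cauchy–Schwarz inequality give
$$\mathbb E[Y_{i+1}\mid\text{start of phase }i]\le\sum_{V'}\frac{|V'|}{|V|}\cdot2\,\Phi(V',B)^{-1/2}=2Y_i\sum_{V'}\sqrt{\frac{|V'|}{|V|}}\le2^{1+D/2}Y_i .$$
Therefore $\mathbb E[Y_i]\le2^{(1+D/2)i}|\Theta|^{-(1-\gamma)/2}$.

If the run is abandoned in phase $i$, then $\Phi(V,B)\le|B|<|\Theta|^\gamma$, and so $Y_i>|\Theta|^{-\gamma/2}$. By Markov's inequality, the probability of abandonment is at most
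$$\sum_{0\le i\le M/D}2^{(1+D/2)i}|\Theta|^{-(1-2\gamma)/2}\le2\cdot2^{(1+\gamma)M/2}|\Theta|^{-(1-2\gamma)/2}\le2|\Theta|^{-\gamma/2}\le\frac18 .$$
Here we used $(1+\gamma)(1-4\gamma)\le1-3\gamma$ and $\log|\Theta|\ge RJ\ge8/\gamma$.

The actual teacher for $L_\theta$ follows the ideal run until it is abandoned or calls for an illegal answer. From then on it gives arbitrary legal answers. This strategy does not use the learner's random bits. The ideal run never answers *yes*, so the learner succeeds with probability at most $1/10+1/8$. Averaging over the random bits gives a key for which the success probability is below $1/2$, a contradiction. □

### 3.3. Two Kinds of Blocks

It remains to give rules for which probes exist. The first rule consults each table in only one state, so that almost every boundary of the target is a separate unknown. The second consults each table in up to four states, but needs far fewer states overall.

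Under both rules, a block consisting only of the symbol $1$ always passes. To build a probe, we select $r$ blocks by Lemma 1 and fill all other blocks with $1$. Each filler block is absorbed into the next string $f_{i,x}$, or into $g_{r,x}$ if there is none. We describe only the selected blocks.

**Register blocks.** Put
$$\ell=\lceil\log(H+1)\rceil,\quad d=\lceil\gamma^{-1}\log(2\ell)\rceil,\quad h=2^d-1,\quad p=2^{d+1}/\gamma,\quad J=p-1 .$$
Then $p$ is a power of two and $J\ge2h/\gamma$. Assume $\sigma\ge p$. The *digit* of a symbol $a$ is $\min(a-1,J)$. Block $i$ has the form
$$c_1a_1\cdots c_Ja_J\cdot\alpha_0\cdots\alpha_J\cdot\beta_0\cdots\beta_J .$$
It is read with a register $s\in[0,J]$, initially $0$. For $j=1,\dots,J$, two operations are performed.

1. The permutation that exchanges $0$ with the digit of $c_j$ is applied to $s$.
2. If now $s=0$ and $\chi_{i,j}(a_j)=1$, then $s$ becomes $j$.

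The block passes if $\alpha_s$ and $\beta_s$ have the same digit, for the final value of $s$.

**Lemma 5.** With register blocks, $L_\theta$ has a DFA with at most $5Rp^3$ states and at most $RJt+5Rp^4$ boundaries. If $(V,B)$ is dense and $B$ is large, then $V$ has a probe.

*Proof.* The DFA stores its position, the register, and one digit. The stored digit is $0$ until $\alpha_s$ is read, and both the register and the digit are reset after each block. We keep only reachable states and add an accepting state and a dead state. Since $m<4Rp$, there are at most $5Rp^3$ states.

The table $\chi_{i,j}$ is consulted only by the state that precedes $a_j$ in block $i$ and has $s=0$. This state has $t$ boundaries. A state that consults no table uses only the digit of the next symbol, so it has fewer than $p$ boundaries. This proves the size bounds.

Consider a selected block, and fix $h$ of its open tables. We choose $c_1a_1,\dots,c_Ja_J$ in order. Along the way we maintain a partition of $B$ into boxes, called *cells*, such that the register is constant on each cell and differs between cells. After step $j$, all its values lie in $[0,j]$. Initially the only cell is $B$.

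If table $j$ is not among the fixed ones, take $c_j=a_j=1$, which changes nothing. Otherwise take a largest cell, let the digit of $c_j$ be its register value, and let $a_j$ be the pivot. The first operation gives the value $0$ to this cell and to no other. The second halves the cell along a coordinate not used before, and gives the halves the values $0$ and $j$. After $2^d-1$ such steps there are $2^d$ cells, each of size $2^{-d}|B|$.

Identify $[0,J]$ with the field of $p$ elements, and choose distinct polynomials $P_0,\dots,P_H$ of degree less than $\ell$. This is possible because $p^\ell\ge H+1$. For the $i$-th selected block, let $g_{i,x}$ have the digits $P_x(0),\dots,P_x(J)$, and put $f_{i,x}=c_1a_1\cdots c_Ja_J\cdot g_{i,x}$.

The block $f_{i,x}g_{i,y}$ passes exactly when $P_x(s)=P_y(s)$. This always holds if $x=y$, and holds on fewer than $\ell$ cells if $x\ne y$.

Cells belonging to different blocks restrict different coordinates. If $x_i\ne y_i$ for all $i$, the keys in $B$ that accept $w(\mathbf x,\mathbf y)$ are therefore covered by at most $\ell^r$ boxes of size $2^{-dr}|B|$. By density, they form a fraction of $V$ of at most
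$$(\ell\,2^{-\gamma d})^r\le2^{-r}\le\eta.\qquad\square$$

**Parity blocks.** Put $h=\lceil3r\gamma^{-1}\log(H+1)\rceil$ and $J=2h/\gamma$. Block $i$ has the form $\alpha_1\cdots\alpha_J\cdot\beta_1\cdots\beta_J$. It passes if
$$\sum_{j=1}^J\bigl(\chi_{i,j}(\alpha_j)+\chi_{i,j}(\beta_j)\bigr)$$
is even.

**Lemma 6.** With parity blocks, $L_\theta$ has a DFA with at most $5RJ$ states and at most $4RJt$ boundaries. If $(V,B)$ is dense and $B$ is large, then $V$ has a probe.

*Proof.* The DFA stores its position and the current parity. This takes at most $4RJ$ states with $t$ boundaries each, together with an accepting state and a dead state, which have none.

In the $i$-th selected block, fix $h$ open tables, and let $z_i(\theta)\in\mathbb F_2^h$ list their values at their pivots. Within $B$, each value of $z_i$ is taken on a box of size $2^{-h}|B|$. It is therefore taken by at most $2^{-\gamma h}|V|$ keys of $V$.

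For $x\in\mathbb F_2^h$, define a string $u_{i,x}$ of length $J$. At the position of the $l$-th fixed table it has that table's pivot if the $l$-th bit of $x$ is $1$. All its other symbols are $1$. The block $u_{i,x}u_{i,y}$ then passes exactly when $\langle x+y,z_i(\theta)\rangle=0$.

We choose sets $X_1,\dots,X_r\subseteq\mathbb F_2^h$ of size $H+1$ in order. Suppose that $X_1,\dots,X_{i-1}$ are given. Each choice of distinct $x_j,y_j\in X_j$ for all $j<i$ determines the set $U$ of keys in $V$ for which these $i-1$ blocks pass. There are at most $(H+1)^{2r-2}$ such sets. Call a vector $e$ *bad* if $e=0$, or if there is such a set $U$ with $|U|>\eta|V|$ in which more than three quarters of the keys satisfy $\langle e,z_i(\theta)\rangle=0$.

Fix $U$ with $|U|>\eta|V|$, and let $\pi$ be the distribution of $z_i(\theta)$ for uniform $\theta\in U$. Then $\pi(z)\le2^{-\gamma h}/\eta$ for every $z$. Parseval's identity gives
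$$\sum_e\Bigl(\sum_z\pi(z)(-1)^{\langle e,z\rangle}\Bigr)^2=2^h\sum_z\pi(z)^2\le2^{(1-\gamma)h}/\eta .$$
Each vector made bad by $U$, including $0$, contributes more than $1/4$ to the left side. There are thus at most $4\cdot2^{(1-\gamma)h}/\eta$ of them.

We have $4/\eta\le2^r\le(H+1)^r$ and $2^{\gamma h}\ge(H+1)^{3r}$. Hence there are at most $2^h/(H+1)^2$ bad vectors in total. We can therefore choose $H+1$ vectors greedily so that no two of them have a bad sum. These form $X_i$.

Let both $f_{i,x}$ and $g_{i,x}$ be the string $u_{i,\xi}$, where $\xi$ is the member of $X_i$ numbered $x$. Blocks with equal indices always pass. If all pairs of indices are unequal, each selected block removes at least a quarter of the surviving keys, as long as more than $\eta|V|$ survive. Since $(3/4)^r\le\eta$, property 3 follows. □

### 3.4. Query Complexity

We now choose $t$ so that the tables use almost all available boundaries.

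**Theorem 1.** For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\sigma>k\ge n$ and $T,H\ge2$, and suppose that $\mathcal C(n,k,\sigma)$ has an $(M,T,H)$-learner.

(a) If $n\ge C(\log T)(\log H)^C$, then $M\ge(1-\epsilon)\,k\log(\sigma/k)$.

(b) If $n\ge C(\log T)^2\log H$, then $M\ge\frac{1-\epsilon}4\,k\log(\sigma/k)$.

*Proof.* Fix an admissible $\gamma\le\epsilon/8$. Implied constants in this proof depend only on $\gamma$. Both $r$ and $R$ are $O(\log T)$.

For (a), use register blocks, and put $\rho=1$ and $N=5Rp^4$. Then $N=O((\log T)(\log H)^{4/\gamma})$. For (b), use parity blocks, and put $\rho=4$ and $N=5RJ$. Then $N=O((\log T)^2\log H)$. In either case, a sufficiently large $C$ ensures
$$\rho RJ\le N\le\gamma n\le\gamma k .$$
In case (a) this also gives $\sigma\ge p$. Choose
$$t=\left\lfloor\frac{(1-\gamma)k}{\rho RJ}\right\rfloor,\qquad b=\lceil\log(\sigma/k)\rceil .$$
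Then $1\le t\le k/2$ and $2\le2^b<2\sigma/k$, so $t2^b<\sigma$ as required.

By Lemma 5 or Lemma 6, each $L_\theta$ has a DFA with at most $N\le n$ states and at most $\rho RJt+N\le k$ boundaries, and the assumption of Lemma 4 holds. Since $\rho RJt\ge(1-2\gamma)k$, that lemma gives
$$M>(1-4\gamma)RJtb\ge\frac{(1-4\gamma)(1-2\gamma)}\rho\,k\log(\sigma/k)\ge\frac{1-\epsilon}\rho\,k\log(\sigma/k).\qquad\square$$

For large $n$, the condition in (a) holds whenever $T,H\le2^{n^c}$ with $c=1/(2C+2)$. This is the form stated in the abstract.

Some bound on $H$ is necessary. To show this, we approximate a majority vote by sampling, as Bshouty et al. [14] do. Rounding the symbols first makes the size of the hypotheses independent of $\sigma$.

**Theorem 2.** For $n\ge2$, the class $\mathcal C(n,k,\sigma)$ has a deterministic $(0,T,H)$-learner that submits only DFAs, with $T=O(K\log(n\sigma))$ and $H=2^{O(n\log n\log K)}$.

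*Proof.* Fix a DFA with at most $n$ states and $k$ boundaries for each language in the class. It is specified by its accepting states, its transitions on the symbol $1$, and at most $k$ triples consisting of a state, a boundary and a destination. Thus $\log|\mathcal C(n,k,\sigma)|=O(K\log(n\sigma))$. The learner maintains the set $\mathcal V$ of these DFAs that are consistent with all counterexamples so far.

Divide $\Sigma$ from left to right into maximal intervals $[a,a']$ such that a uniform member of $\mathcal V$ has, on average, at most $1/(16n)$ boundaries in $[a+1,a']$. For every interval except the last, the average for $[a+1,a'+1]$ exceeds $1/(16n)$. These ranges are disjoint, so there are at most $16nk+1$ intervals.

Let $\bar w$ be obtained from $w$ by replacing each symbol with the left end of its interval. If $|w|\le2n$, a union bound shows that at most one eighth of $\mathcal V$ distinguishes $w$ from $\bar w$.

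There are at most $(16nk+2)^{2n}$ rounded strings of length at most $2n$. By Hoeffding's inequality and a union bound, some list of $O(n\log K)$ members of $\mathcal V$ has acceptance frequency within $1/8$ of that of $\mathcal V$ on each of them. The learner finds such a list by exhaustive search. It submits the product DFA that accepts $w$ when at least half of the list accepts $\bar w$. This DFA has $n^{O(n\log K)}$ states.

On every string of length at most $2n$, at least a quarter of $\mathcal V$ agrees with the hypothesis. A counterexample of such a length therefore removes at least a quarter of $\mathcal V$, which can happen only $O(K\log(n\sigma))$ times. If the shortest counterexample is longer, the target agrees with the hypothesis on all strings of length at most $2n$. This determines the target, and one more EQ finishes the learning. □

**Corollary 1.** Let $n\to\infty$, with $n\le k\le n^{O(1)}$, $\log\sigma\le n^{O(1)}$ and $\log\sigma=\omega(n)$. Consider learners for $\mathcal C(n,k,\sigma)$ that receive shortest counterexamples and ask $n^{O(1)}$ queries.

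1. With hypotheses of $n^{O(1)}$ states, $(1-o(1))k\log\sigma$ MQs are necessary. The algorithm of [4] asks at most $(1+o(1))k\log\sigma$.
2. With hypotheses of at most $2^{c'n/\log^2n}$ states, $\Omega(k\log\sigma)$ MQs are necessary. Here $c'>0$ depends only on the polynomial bounding the number of queries.
3. With hypotheses of $2^{O(n\log^2n)}$ states, some such learner asks no MQs.

*Proof.* In this range $\log k=o(\log\sigma)$ and $Kn=o(k\log\sigma)$. The first claim follows from (1) and from Theorem 1(a), applied for every fixed $\epsilon$. The other two follow from Theorem 1(b) and Theorem 2. □

A polynomial learner is usually also allowed resources polynomial in the length of the longest counterexample received so far. This does not affect the lower bounds, because all counterexamples in the ideal run of Lemma 4 have length at most $m\le n$.

## 4. Discussion

In the range of Corollary 1, a polynomial learner cannot save even a fixed fraction of the MQs that the algorithm of [4] spends on binary search. The learner of Mens and Maler asks only $O(Kn)=o(k\log\sigma)$ MQs there. Its advantage therefore depends on the lexicographic choice of counterexamples, and minimum length alone does not provide it. The lower bound already holds for finite languages whose strings all have the same length.

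Our results do not address the term $Kn$ in (1), or targets with fewer boundaries than states. The learner of Theorem 2 is efficient only in its number of queries. It remains open how the optimal coefficient of $k\log\sigma$ falls from $1$ to $0$ as hypotheses grow, and in particular whether the factor $1/4$ in Theorem 1(b) can be removed.

## References

[1] D. Angluin, "Learning regular sets from queries and counterexamples," *Information and Computation*, vol. 75, no. 2, pp. 87–106, 1987.

[2] R. L. Rivest and R. E. Schapire, "Inference of finite automata using homing sequences," *Information and Computation*, vol. 103, no. 2, pp. 299–347, 1993.

[3] I. Mens and O. Maler, "Learning regular languages over large ordered alphabets," *Logical Methods in Computer Science*, vol. 11, no. 3, 2015.

[4] K. Chubachi, Diptarama, R. Yoshinaka, and A. Shinohara, "Query learning of regular languages over large ordered alphabets."

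[5] W. Maass and G. Turán, "Lower bound methods and separation results for on-line learning models," *Machine Learning*, vol. 9, pp. 107–145, 1992.

[6] M. Daga and S. P. Ramu, "How many mistakes does it take to learn an interval? Exact Littlestone dimensions of intervals and their unions," arXiv:2611.28727, 2026.

[7] N. H. Bshouty, P. W. Goldberg, S. A. Goldman, and H. D. Mathias, "Exact learning of discretized geometric concepts," *SIAM Journal on Computing*, vol. 28, no. 2, pp. 674–699, 1998.

[8] D. Angluin, "Negative results for equivalence queries," *Machine Learning*, vol. 5, pp. 121–150, 1990.

[9] J. L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "The query complexity of learning DFA," *New Generation Computing*, vol. 12, pp. 337–358, 1994.

[10] L. Kruger, B. Garhewal, and F. Vaandrager, "Lower bounds for active automata learning," in *ICGI*, PMLR vol. 217, 2023.

[11] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

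[12] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *SIAM Journal on Computing*, vol. 49, no. 4, 2020.

[13] E. F. Moore, "Gedanken-experiments on sequential machines," in *Automata Studies*. Princeton University Press, 1956, pp. 129–153.

[14] N. H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon, "Oracles and queries that are sufficient for exact learning," *Journal of Computer and System Sciences*, vol. 52, no. 3, pp. 421–433, 1996.
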